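# The Bayes Point Bound, One Slab at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Bayes Point Machine* replaces a vote among all linear classifiers by the prediction of their center of gravity. Gilad-Bachrach, Navot and Tishby [1] showed that under a log-concave prior its error is at most $e-1$ times the error of the Bayes classifier. Their proof quotes the *Mean Voter Theorem*, which contains the difficulty. We prove the bound from the definition of log-concavity by a short induction, in which a thin slab is removed from the posterior and then put back. The proof uses no densities, no tangent lines and no Jensen's inequality, and it evaluates no integral. The constant comes from $1+u\le e^u$. The prior need not be continuous.

## 1 Introduction

This paper concerns learning a linear classifier which is drawn from a known prior. The best prediction for a new instance is the majority vote of the posterior, known as the Bayes classifier. The *Bayes Point Machine* (BPM) of Herbrich, Graepel and Campbell [2] consults only one classifier, the center of gravity of the posterior. The main theorem of [1] says that this costs a factor of at most $e-1$ in the error, in every dimension and for every sample.

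The reason is geometric: a closed half-space which contains the center of gravity of a log-concave measure has mass at least $1/e$. Grünbaum [3] proved this for convex bodies by comparison with a cone. Caplin and Nalebuff [4] extended it to concave measures, and [1] quotes their theorem without proof. Lovász and Vempala [5, Lemma 5.4] gave a short analytic proof. They take the distribution function $F$ of a one-dimensional projection $X$, bound $\log F$ by a tangent line, and integrate by parts.

The simplest earlier proof known to us is the chain

$$\log F(E[X])\;\ge\;E[\log F(X)]\;=\;\int_0^1\log u\,du\;=\;-1. \tag{1}$$

It is given in general form by Fradelizi, Langharst, Liu, Marín Sola and Tang [6, Lemma 2.1]. The same idea appears in the reliability theory of Barlow and Proschan [7, Chapter 2]. It rests on Jensen's inequality for an unbounded concave function, on a change of variables from $X$ to $F(X)$, and on an improper integral.

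### 1.1 The results of this paper

Theorem 1 is the bound of [1], with the same constant and without the continuity assumption. It is derived from theorem 2, the $1/e$ bound for half-spaces. These bounds are known, and our contribution is the proof of theorem 2.

The idea is to allow the half-space a slack of $\delta$ and to cut a slab of width $\delta$ off the top of the measure. Suppose that a fraction $\lambda$ of the mass remains and that the remainder obeys the bound $1/e$. Then one use of log-concavity gives the bound $(\lambda/e)^\lambda$ for the whole measure. This is at least $1/e$ *whatever $\lambda$ is*, so we never need to know how the mass is distributed among the slabs.

Section 2 states the generalization bound and reduces it to theorem 2, which is proved in section 3. Section 4 compares the argument with (1). Appendix A contains two remarks on the hypothesis.

### 1.2 Preliminaries and Notation

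As in [1, Definition 3], a probability measure $\mu$ on $\mathbb{R}^n$ is *log-concave* if

$$\mu(\lambda A+(1-\lambda)B)\;\ge\;\mu(A)^\lambda\,\mu(B)^{1-\lambda} \tag{2}$$

for all measurable $A,B$ and $0<\lambda<1$. Its *center of gravity* is $E_{\theta\sim\mu}[\theta]$.

The *restriction* of $\mu$ to a set $K$ of positive measure is $\mu(\,\cdot\cap K)/\mu(K)$. Restriction to a convex set preserves log-concavity. Indeed, for convex $K$,

$$\lambda(A\cap K)+(1-\lambda)(B\cap K)\;\subseteq\;(\lambda A+(1-\lambda)B)\cap K,$$

so it suffices to apply (2) to $A\cap K$ and $B\cap K$ and divide by $\mu(K)$.

## 2 The Generalization Bound for Bayes Point Machines

A vector $\theta$ in the unit ball of $\mathbb{R}^n$ labels an instance $x$ by $+1$ if $\theta\cdot x>0$ and by $-1$ otherwise. The target $c$ is such a classifier, drawn from a prior $\nu$. The *version space* of a labeled sample $S$ consists of the vectors which label $S$ correctly. It is convex, since it is cut from the ball by half-spaces.

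The *posterior* is the restriction of $\nu$ to the version space, which must have positive measure for this to be defined. The classifier $h_{\mathtt{bpm}}$ is the center of gravity of the posterior. The Bayes classifier $h_{\mathtt{opt}}$ predicts a label of largest posterior probability.

**Theorem 1.** *Let the prior $\nu$ be a log-concave probability measure on the unit ball of $\mathbb{R}^n$. Then every sample $S$ and every instance $x\in\mathbb{R}^n$ satisfy*

$$\Pr_c\left[h_{\mathtt{bpm}}(x)\ne c(x)\mid S\right]\;\le\;(e-1)\Pr_c\left[h_{\mathtt{opt}}(x)\ne c(x)\mid S\right].$$

The reduction below is the one in [1], written in terms of the probability of agreeing with the center of gravity, as in [8].

*Proof.* The posterior $\mu$ is log-concave by section 1.2. Let $z$ be its center of gravity, and let $p$ be the $\mu$-measure of the set of vectors which give $x$ the same label as $z$ does. This set contains $\{\theta:\theta\cdot x\le z\cdot x\}$ if $z\cdot x\le0$, and it contains $\{\theta:\theta\cdot x\ge z\cdot x\}$ if $z\cdot x>0$. Theorem 2 below, applied to $x$ or to $-x$, gives $p\ge1/e$.

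The error of $h_{\mathtt{bpm}}$ is $1-p$ and the error of $h_{\mathtt{opt}}$ is $\min(p,1-p)$. We have $1-p\le(e-1)p$ since $p\ge1/e$, and $1-p\le(e-1)(1-p)$ since $e\ge2$. $\square$

## 3 The Depth of the Center of Gravity

We now prove the geometric statement. In the language of [1], it says that the center of gravity has *Tukey Depth* at least $1/e$.

**Theorem 2.** *Let $\mu$ be a log-concave probability measure on the unit ball of $\mathbb{R}^n$, with center of gravity $z$. Then for every $x\in\mathbb{R}^n$,*

$$\mu\{\theta:\theta\cdot x\le z\cdot x\}\;\ge\;1/e.$$

*Proof.* Fix $x$. Write $F(s)=\mu\{\theta:\theta\cdot x\le s\}$, and let $m=z\cdot x$ be the mean of $\theta\cdot x$. A distribution function is right-continuous, so it is enough to fix $\delta>0$ and show that

$$F(m+\delta)\;\ge\;1/e. \tag{3}$$

We show by induction on the integer $k$ that (3) holds for every log-concave $\mu$ on the ball with $F(k\delta)=1$. When $k\delta<-\|x\|$ no measure satisfies this condition, which starts the induction. When $k\delta\ge\|x\|$ every measure on the ball satisfies it.

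Let $t=k\delta$, assume that $F(t)=1$, and put $\lambda=F(t-\delta)$. If $\lambda=0$ then $m+\delta\ge t$, so (3) holds. If $\lambda=1$ then (3) is the induction hypothesis.

Otherwise, restrict $\mu$ to the half-space $\{\theta:\theta\cdot x\le t-\delta\}$, and let $m'$ be the mean of $\theta\cdot x$ under the restriction. The induction hypothesis applies to the restriction, and the half-space has mass $\lambda$, so

$$F(m'+\delta)\;\ge\;\lambda/e.$$

The removed slab has mass $1-\lambda$ and lies above $t-\delta$. Hence $m\ge\lambda m'+(1-\lambda)(t-\delta)$, that is,

$$m+\delta\;\ge\;\lambda(m'+\delta)+(1-\lambda)t.$$

Thus (2), with $A=\{\theta:\theta\cdot x\le m'+\delta\}$ and $B=\{\theta:\theta\cdot x\le t\}$, gives

$$F(m+\delta)\;\ge\;F(m'+\delta)^\lambda\,F(t)^{1-\lambda}\;\ge\;(\lambda/e)^\lambda\;\ge\;1/e.$$

For the last step, $1+u\le e^u$ with $u=1/\lambda-1$ reads $\lambda/e\ge e^{-1/\lambda}$. $\square$

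This completes the proof of theorem 1.

### 3.1 Example

Grünbaum's extremal body [3] shows that the induction loses nothing in the constant.

*Example 1.* The cone

Let $S$ be empty, and let $\nu$ be uniform on a right circular cone inside the unit ball. Let $x$ point from the apex to the base, and place the center of gravity on the hyperplane $\theta\cdot x=0$. This hyperplane cuts the cone at $n/(n+1)$ of the way from the apex to the base. So BPM predicts $-1$, and it is correct with probability $p=(n/(n+1))^n\le1/2$. The ratio between its error and the Bayes error is

$$\frac{1-p}{p}=\left(1+\frac1n\right)^n-1,$$

which tends to $e-1$ as $n$ grows.

## 4 Summary and discussion

We have proved the main theorem of [1] from its hypothesis, without quoting the Mean Voter Theorem or a substitute for it. The induction step consists of splitting a mean into two parts, applying the defining inequality (2) once, and using $1+u\le e^u$.

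The closest earlier argument is (1), and the two are related. Our step follows the textbook induction for the finite form of Jensen's inequality. When the slabs have equal mass, its numerical part is the familiar induction for $N!\ge(N/e)^N$. What we have not seen elsewhere is to carry the $1/e$ bound itself, with a slack of one slab, through the induction. The quantity $E[\log F(X)]$ then never appears, and none of the three steps of (1) is needed:

- **Jensen's inequality.** We need no supporting line for $\log F$ and no integrability of $\log F(X)$.
- **The change of variables.** In [6] this step is carried out with a density, which is supplied by Borell's classification of concave measures [9]. One can instead prove a lemma on the distribution of $F(X)$. We need neither, and degenerate measures require no separate treatment.
- **The improper integral.** It is replaced by the inequality $(\lambda/e)^\lambda\ge1/e$.

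For a reader who takes these three steps as given, (1) is shorter to write down. The present proof is simpler in what it requires: it is complete as written, and the only limit it takes is $\delta\to0$.

The on-line mistake bound [1, Theorem 2] uses the Mean Voter Theorem only for the depth $1/e$ of the center of gravity. Theorem 2 above can therefore replace it there as well.

## References

1. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: Conference on Learning Theory (COLT). (2004)
2. Herbrich, R., Graepel, T., Campbell, C.: Bayes point machines. Journal of Machine Learning Research **1** (2001) 245–279
3. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics **10** (1960) 1257–1261
4. Caplin, A., Nalebuff, B.: Aggregation and social choice: A mean voter theorem. Econometrica **59** (1991) 1–23
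5. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms **30** (2007) 307–358
6. Fradelizi, M., Langharst, D., Liu, J., Marín Sola, F., Tang, S.: Grünbaum's inequality for Gaussian and convex probability measures. arXiv:2507.06759 (2025)
7. Barlow, R.E., Proschan, F.: Mathematical Theory of Reliability. Wiley (1965)
8. Bernstein, J., Farhang, A., Yue, Y.: Kernel interpolation as a Bayes point machine. arXiv:2110.04274 (2021)
9. Borell, C.: Convex set functions in $d$-space. Periodica Mathematica Hungarica **6** (1975) 111–136
10. Prékopa, A.: Logarithmic concave measures with application to stochastic programming. Acta Sci. Math. (Szeged) **32** (1971)

## A Log-concave Priors

Inequality (2) is the hypothesis of the theorem in [1]. To check it for a particular prior, such as the one in example 1, one usually applies Prékopa's theorem [10]: a probability measure on $\mathbb{R}^n$ with a log-concave density satisfies (2). That theorem supplies examples, and it is not used in the proofs of theorems 1 and 2.

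The proofs apply (2) only to finite intersections of open half-spaces, closed half-spaces and the unit ball. These sets are countable unions of compact sets, and so are their combinations $\lambda A+(1-\lambda)B$. Hence all the sets which occur are Borel.
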